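# A Short Proof of Global Q-linear Convergence of the Approximated Gauss-Newton Method for Overparameterized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Feng, Meng and Sun state that their approximated Gauss-Newton (AGN) method for overparameterized low-rank matrix sensing converges Q-linearly from a small Gaussian initialization, provided the restricted isometry constant is sufficiently small. We give a short, elementary proof. One AGN iteration multiplies the error on each side by a damped projection, so it suffices to keep the column space of the left factor aligned with the target. A single scalar recursion does this. The proof needs no stages and no bounds on the factors, and it allows the unspecified constant $\tau$ in the rate to be any number in $(0,1)$. Its smallness thresholds depend on the problem data. In an independent second result we remove that dependence for almost every sensing operator: a rank-$(r+d)$ isometry constant below $1/3$ gives Q-linear convergence almost surely, at any initialization scale.

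## 1 Introduction

In low-rank matrix sensing, one observes $\boldsymbol b=\mathcal A(M)=(\langle A_i,M\rangle)_{i=1}^m$ for an unknown $M\in\mathbb R^{n\times n}$ of rank $r\ge1$, and solves

$$\min_{X=(U,V)}\ \psi(X):=\tfrac12\|\mathcal A(UV^\top)-\boldsymbol b\|_2^2,\qquad U,V\in\mathbb R^{n\times d},\quad r\le d\le n. \tag{1}$$

The minimum value is $\psi^*=0$. The problem has saddle points, and when $d>r$ the factors can degenerate as their product approaches $M$.

**(a) Progress on gradient descent.** Convergence from small random initialization is known for gradient descent [2, 3] and for a damped preconditioned variant [4]. The iteration bounds depend on the condition number $\kappa$ of $M$.

**(b) Progress on alternating methods.** Lee and Stöger [5] analyze randomly initialized alternating least squares for $r=d=1$. Jia, Feng, Meng and Sun [1, Theorem 2] state global Q-linear convergence of AGN for general $r$ and $d$. Their argument follows four blocks of the factors through three stages. Liu et al. [6] study the same iteration. The current version of their paper proves local convergence and leaves a global guarantee as future work.

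**Our contributions.** Theorem 1 is the main theorem of [1], with its quantifiers written out and its constant $\tau$ prescribed. We prove it from three short lemmas and one induction, using only linear algebra and Markov's inequality. Theorem 2 is a complement, and Theorem 1 does not rely on it. It covers Gaussian sensing with $O(nd)$ measurements.

*Table 1: Guarantees for AGN. RIP denotes the restricted isometry property.*

| Result | Operators | RIP constant | Initialization | $\tau$ |
|---|---|---|---|---|
| Statement in [1] | all | small, unspecified | small Gaussian | unspecified |
| Theorem 1 | all | small, see (11) | small Gaussian | any number in $(0,1)$ |
| Theorem 2 | almost all | $<1/3$ at rank $r+d$ | any density | depends on the trajectory |

Section 2 reviews related work, and Section 3 rewrites AGN in terms of its error. Section 4 shows which quantifiers are needed. Section 5 states the results, Section 6 concludes, and the appendix contains the complete proofs.

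## 2 Related work

### 2.1 Preconditioned and alternating gradient descent

AGN is an alternating form of scaled gradient descent [7, 8], studied for matrix factorization in [9]. The closest precedent for our proof is that of Ward and Kolda [10]. They initialize the left factor inside the column space of $M$ and use the invariance of that space under alternating gradient descent. Li et al. [11] use such an initialization to obtain one-step convergence of a scaled method. Both arguments concern fully observed matrices. In our setting the first AGN half-step creates the alignment approximately, and Lemma 3 shows that it survives the sensing errors.

### 2.2 Saddle point avoidance

Theorem 2 follows the strategy of almost sure avoidance of strict saddles [12, 13]. Its negative curvature step is due to Ha, Liu and Barber [14], and we reproduce the short argument. Rank-deficient limit points are a known obstacle to this strategy [15]. We exclude them by a dimension count, in the spirit of the genericity arguments for Burer–Monteiro factorizations [16, 17]. In place of the stable manifold theorem we use a two-point form of the classical Lyapunov–Chetaev instability argument.

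## 3 The AGN method

### 3.1 The error recursion

Let $\mathcal H=\mathcal A^*\mathcal A$. The AGN iteration [1, Eqs. (32)–(33)] is

$$
\begin{aligned}
U_{t+1}&=U_t-\eta\,\mathcal H(U_tV_t^\top-M)\,V_t(V_t^\top V_t)^\dagger,\\
V_{t+1}&=V_t-\eta\,[\mathcal H(U_{t+1}V_t^\top-M)]^\top U_{t+1}(U_{t+1}^\top U_{t+1})^\dagger .
\end{aligned}\tag{2}
$$

Put $Z_t=U_tV_t^\top$, $Z_{t+1/2}=U_{t+1}V_t^\top$, $E_s=Z_s-M$ and $e_s=\|E_s\|_F$. Let $Q_t$ and $P_t$ be the orthogonal projectors onto the column spaces of $V_t$ and $U_{t+1}$, respectively, and write $P^\perp=I-P$. Whatever the ranks of the factors, (2) gives

$$E_{t+1/2}=E_t-\eta\,\mathcal H(E_t)Q_t,\qquad E_{t+1}=E_{t+1/2}-\eta P_t\mathcal H(E_{t+1/2}). \tag{3}$$

For $0<\eta<2$ set

$$\rho=|1-\eta|<1,\qquad L_t=I-\eta P_t,\qquad R_t=I-\eta Q_t .$$

Both $L_t$ and $R_t$ have spectral norm at most one. The RIP is recalled in Appendix A.1.

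**Lemma 1 (Error recursion).** *Let $\mathcal A$ satisfy the rank-$(r+1)$ RIP with constant $\delta$, and suppose $\gamma:=(r+d)\delta\le1/4$. Then $\mathcal A$ satisfies the rank-$(r+d)$ RIP with constant $\gamma$. Moreover, for $0<\eta<2$,*

$$E_{t+1/2}=E_tR_t+\Xi_t,\qquad E_{t+1}=L_tE_tR_t+\Xi_t',\qquad \|\Xi_t\|_F,\ \|\Xi_t'\|_F\le5\gamma e_t. \tag{4}$$

### 3.2 Comparison with the original proof

The factors enter (4) only through projectors, so their norms and singular values never have to be tracked. This removes the block recursions, the three stages, and Lemmas 7 and 8 of [1].

We use no lemma of [1], and two steps there could not be reused as printed. Its Lemma 6 asserts $\|\mathcal H(Y)Y'\|_F\ge(1-\delta_c)\|YY'\|_F$ for all $Y,Y'$, with $\delta_c<1$. This fails for $Y'=I$ and $0\ne Y\in\ker\mathcal A$. Its Eq. (108) bounds the least singular value of a sum from below by the sum of the least singular values, which is not valid in general.

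## 4 Saddle point analysis on the population risk

The statement in [1] names no success probability and does not say on what its small constants depend. The following example shows what has to be allowed.

Take $\mathcal H$ to be the identity, $M=uv^\top$ with unit vectors $u,v$, $d<n$ and $\eta=1/2$. For full-rank factors, (2) becomes

$$U_{t+1}=\tfrac12U_t+\tfrac12uv^\top V_t(V_t^\top V_t)^{-1},\qquad V_{t+1}=\tfrac12V_t+\tfrac12vu^\top U_{t+1}(U_{t+1}^\top U_{t+1})^{-1}.$$

**A prescribed rate can fail with positive probability.** If $U_0^\top u=V_0^\top v=0$, then $X_t=2^{-t}X_0$ tends to the saddle point $0$, and $\psi(X_t)\to1/2$. Any prescribed contraction factor below one is therefore violated at some finite time. By continuity it is violated on an open set of initial points.

**Some constant must depend on $n$.** Fix $d$ and $c_0$, let $X_0$ have independent centered Gaussian entries of variance $c_0/n$, and let $n\to\infty$. In probability, $U_0^\top U_0,\,V_0^\top V_0\to c_0I$ and $U_0^\top u,\,V_0^\top v\to0$. By induction, $\|X_t-2^{-t}X_0\|_F\to0$ for each fixed $t$, so $\psi(X_t)\to(1+16^{-t}c_0^2d)/2$. Ratios of consecutive limits tend to one. Hence $c_0$ and the contraction factor cannot both be independent of $n$.

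## 5 Global convergence analysis

### 5.1 Assumptions and main results

**Assumption 1.** *$\mathcal A$ satisfies the rank-$(r+1)$ RIP with constant $\delta\le\delta_0$.*

**Assumption 2.** *The entries of $X_0$ are independent centered Gaussians of variance $\sigma$, where $0<\sigma\le c_0\|M\|_2/n$.*

**Theorem 1 (Global Q-linear convergence).** *Fix $M$, $d$, a step size $\eta\in(0,2)$, and any $\tau,p\in(0,1)$. There are $\delta_0,c_0>0$ such that, under Assumptions 1 and 2, with probability at least $1-p$,*

$$\psi(X_{t+1})-\psi^*\le c_q\,[\psi(X_t)-\psi^*]\qquad\text{for all }t\ge0, \tag{5}$$

*where*

$$c_q=1-\hat\ell\,\frac{1-\delta}{1+\delta}\,\tau<1,\qquad \hat\ell=2\eta-(1+\delta)\eta^2 .$$

*If $\delta=0$ and $\eta=1$, then almost surely (5) holds with $c_q=0$.*

Since $\tau$ is prescribed, relative accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ iterations, with a constant independent of $n$ and $\kappa$.

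**Remark 1 (Thresholds).** Define the initial alignment

$$\theta=\min\{\|Q_0v\|_2:\ v\text{ is a unit vector in the row space of }M\},$$

and let $\theta_0$ be its $p/2$-quantile. For fixed $\eta,\tau,p$, condition (11) allows

$$\delta_0\asymp\frac{\theta_0}{(r+d)\sqrt r\,\kappa},\qquad c_0\asymp\frac{\theta_0}{\sqrt d\,\kappa}.$$

These depend on $n$, because $\mathbb E\,\theta^2\le d/n$. The smallness of $\delta$ in [1] also depends on the data: Eq. (112) there needs the RIP term to be dominated by a product of $\eta$, $\sigma_r(M)$ and the initial alignment.

**Remark 2 (Step size).** The range in [1] is $0<\eta\le2/(1+\delta)$, which contains each $\eta\in(0,2)$ once $\delta$ is small. One has to fix $\eta$ before $\delta_0$. At the endpoint, $\hat\ell=0$ and $c_q=1$, and just below it AGN can diverge however small $\delta$ is.

To see this, take $d=n>r+1$ and $\mathcal H(Y)=Y+\beta\operatorname{tr}(Y)I/n$ with $0<\beta<1$. The rank-$(r+1)$ RIP holds with $\delta=\beta(r+1)/n<\beta$. Choose $2/(1+\beta)<\eta<2/(1+\delta)$. The map $Y\mapsto Y-\eta\mathcal H(Y)$ is invertible, so almost surely every $Z_s$ is invertible and $P_t=Q_t=I$. Each half-step then multiplies the trace of the error by $1-\eta(1+\beta)<-1$.

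For almost every operator, the thresholds of Remark 1 can be dropped.

**Theorem 2 (Dimension-free RIP threshold).** *Fix $M,d,m$ and $\eta>0$. The following holds for Lebesgue-almost every $(A_1,\dots,A_m)$. Suppose that $\mathcal A$ satisfies the rank-$(r+d)$ RIP with constant $\gamma<1/3$, that $\eta<2/(1+\gamma)$, and that $X_0$ has a density. Then almost surely there is $\tau\in(0,1]$ for which (5) holds, with $\gamma$ in place of $\delta$.*

Suppose the $A_i$ have independent $\mathcal N(0,1/m)$ entries and $m\ge Cn(r+d)$. Then the rank-$(r+d)$ RIP holds with constant $1/4$ with probability at least $1-Ce^{-cm}$, for absolute constants $C,c>0$ [18]. Theorem 2 thus applies to Gaussian sensing for each $\eta<8/5$, every $\kappa$ and every initialization scale.

### 5.2 Proof sketch

Theorem 1 rests on one quantity, the part of $M$ missed by the left factor:

$$a_t=\|P_t^\perp M\|_F .$$

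The next two lemmas are deterministic and assume only the hypotheses of Lemma 1.

**Lemma 2 (Alignment gives contraction).** *For all $t\ge0$,*

$$e_{t+1}\le\Big(\rho+5\gamma+\frac{a_t}{\sigma_r(M)}\Big)e_t .$$

**Lemma 3 (Summable errors give alignment).** *There is $C_\eta<\infty$, depending only on $\eta$, such that if $\theta>0$, then for all $t\ge0$,*

$$a_t\le\frac{C_\eta}{\theta}\Big(\|Z_0\|_F+5\gamma\sum_{s=0}^te_s\Big).$$

If the error has decayed geometrically up to time $t$, Lemma 3 makes $a_t$ small, and Lemma 2 continues the decay for one more step. The complete proof of Theorem 1 consists of Appendices A.2.1–A.2.3 and A.3.1.

For Theorem 2, descent drives the iterates toward critical points. For almost every operator, the spurious ones are nondegenerate and have rank $d$. Each attracts only a null set, so $Z_t\to M$, and near $M$ the decay is linear.

## 6 Conclusion

Once AGN is written in terms of projectors, its global Q-linear convergence follows from two inequalities that feed each other. A separate argument gives an absolute RIP threshold for almost every operator.

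**Limitations.** We do not prove a dimension-free RIP threshold for *every* operator. The thresholds of Theorem 1 depend on the data, and Theorem 2 excludes a null set of operators. Theorem 2 also gives no bound on the time spent near saddle points. Both results concern noiseless measurements.

## A Appendix

### A.1 Preliminaries

**Definition 1 (RIP).** *$\mathcal A$ satisfies the rank-$k$ RIP with constant $\delta\in[0,1)$ if $\big|\|\mathcal A(Y)\|_2^2-\|Y\|_F^2\big|\le\delta\|Y\|_F^2$ whenever $\operatorname{rank}Y\le k$.*

We use one identity. If $ZQ^\perp=0$ and $E=Z-M$, then $EQ^\perp=-MQ^\perp$ has its columns in the range of $M$. Hence, for every orthogonal projector $P$,

$$P^\perp EQ^\perp=(P^\perp M)M^\dagger EQ^\perp,\qquad\text{so}\qquad \|P^\perp EQ^\perp\|_F\le\frac{\|P^\perp M\|_F}{\sigma_r(M)}\,\|E\|_F. \tag{6}$$

### A.2 Proofs of the lemmas

#### A.2.1 Proof of Lemma 1

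Let $\mathcal D(Y)=Y-\mathcal H(Y)$. If $Y,Y'$ have rank one and unit norm, then $Y\pm Y'$ have rank at most $2\le r+1$. The usual polarization argument gives

$$|\langle\mathcal D(Y),Y'\rangle|\le\tfrac\delta4\big(\|Y+Y'\|_F^2+\|Y-Y'\|_F^2\big)=\delta .$$

For $Y,Y'$ of rank at most $r+d$, expand both in singular value decompositions and apply Cauchy–Schwarz to the singular values. This yields

$$|\langle\mathcal D(Y),Y'\rangle|\le\gamma\|Y\|_F\|Y'\|_F .$$

Taking $Y'=Y$ proves the RIP claim. Taking $Y'=\mathcal D(Y)Q_t$ or $Y'=P_t\mathcal D(Y)$ shows that these two matrices have norm at most $\gamma\|Y\|_F$.

By (3), the identities in (4) hold with

$$\Xi_t=\eta\mathcal D(E_t)Q_t,\qquad \Xi_t'=L_t\Xi_t+\eta P_t\mathcal D(E_{t+1/2}).$$

Every $E_s$ has rank at most $r+d$. Thus $\|\Xi_t\|_F\le2\gamma e_t$, so $e_{t+1/2}\le\frac32e_t$ and $\|\Xi'_t\|_F\le2\gamma e_t+3\gamma e_t$. $\square$

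#### A.2.2 Proof of Lemma 2

Dropping the index $t$, we have

$$LER=\big[(1-\eta)^2PEQ+(1-\eta)PEQ^\perp+(1-\eta)P^\perp EQ\big]+P^\perp EQ^\perp .$$

The blocks are mutually orthogonal, so the bracket has norm at most $\rho e_t$. By (6), the last term has norm at most $a_te_t/\sigma_r(M)$. Now apply (4). $\square$

#### A.2.3 Proof of Lemma 3

Define

$$W_0=I,\qquad W_{t+1}=(1-\eta)W_tR_t,\qquad N_t=E_t+MW_t,\qquad w_t=\|N_t\|_F+5\gamma e_t .$$

Then $N_0=Z_0$ and $\|W_tR_t\|_2\le\rho^t$, with $\rho^0=1$. The matrix $N_t$ measures the departure from the ideal run, in which $Z_0=0$, $\mathcal H$ is the identity, and $E_t=-MW_t$.

By (4), $Z_{t+1/2}=M(I-W_tR_t)+N_tR_t+\Xi_t$. Since $P_t^\perp Z_{t+1/2}=0$, we get

$$\|P_t^\perp M(I-W_tR_t)\|_F\le w_t. \tag{7}$$

For $t\ge1$ the left side is at least $(1-\rho^t)a_t$. For $t=0$ it equals $\eta\|P_0^\perp MQ_0\|_F\ge\eta\theta a_0$, because the rows of $P_0^\perp M$ lie in the row space of $M$. Hence

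$$a_t\le w_t/\alpha_t,\qquad\text{where }\alpha_0=\eta\theta\text{ and }\alpha_t=1-\rho\text{ for }t\ge1. \tag{8}$$

Next, (4) and $L_t=(1-\eta)I+\eta P_t^\perp$ give

$$N_{t+1}=L_tN_tR_t-\eta P_t^\perp MW_tR_t+\Xi_t'. \tag{9}$$

Taking norms and using (8), we obtain

$$w_{t+1}\le(1+\eta\rho^t/\alpha_t)\,w_t+5\gamma e_{t+1}. \tag{10}$$

The multiplier at $t=0$ is $1+1/\theta\le2/\theta$. The remaining multipliers have a finite product $K=\prod_{s\ge1}\big(1+\eta\rho^s/(1-\rho)\big)$. Therefore

$$w_t\le\frac{2K}{\theta}\Big(\|Z_0\|_F+5\gamma\sum_{s=0}^te_s\Big).$$

With (8), this proves the lemma for $t\ge1$, with $C_\eta=2K/(1-\rho)$. The case $t=0$ follows directly from (8), since $\eta\ge1-\rho$. $\square$

### A.3 Proofs of the theorems

#### A.3.1 Proof of Theorem 1

Let the columns of $\Psi$ be an orthonormal basis of the row space of $M$. The $r\times d$ Gaussian matrix $\Psi^\top V_0$ has rank $r$ almost surely, so $\theta>0$ almost surely. The law of $\theta$ does not depend on $\sigma$. Choose $\theta_0>0$ with $\mathbb P(\theta<\theta_0)\le p/2$.

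Also, $\mathbb E\|Z_0\|_F^2=n^2d\sigma^2\le dc_0^2\|M\|_2^2$. By Markov's inequality, with probability at least $1-p$,

$$\theta\ge\theta_0\qquad\text{and}\qquad\|Z_0\|_F\le z:=c_0\|M\|_2\sqrt{2d/p}.$$

We work on this event.

Put $c_*=1-\tau\eta(2-\eta)$. Since $\rho^2=1-\eta(2-\eta)<c_*<1$, we can fix $\lambda$ with $\rho<\lambda<\sqrt{c_*}$. Choose $c_0$ and $\delta_0$ so small that, for all $\delta\le\delta_0$ and $\gamma=(r+d)\delta$,

$$
\begin{gathered}
(1+\delta)\eta<2,\qquad\frac{1+\gamma}{1-\gamma}\lambda^2\le c_*,\\
5\gamma+\frac{C_\eta}{\theta_0\,\sigma_r(M)}\Big(z+\frac{5\gamma(\|M\|_F+z)}{1-\lambda}\Big)\le\lambda-\rho .
\end{gathered}\tag{11}
$$

This is possible because all three inequalities are strict at $\delta=c_0=0$. The last one forces $\gamma\le1/4$, so Lemmas 1–3 apply.

We claim that $e_{t+1}\le\lambda e_t$ for all $t\ge0$. Suppose this holds at all earlier times. Then

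$$\sum_{s=0}^te_s\le\frac{e_0}{1-\lambda}\le\frac{\|M\|_F+z}{1-\lambda}.$$

Lemma 3 and (11) give $5\gamma+a_t/\sigma_r(M)\le\lambda-\rho$, and Lemma 2 proves the claim at time $t$.

By the rank-$(r+d)$ RIP,

$$\psi(X_{t+1})\le\frac{1+\gamma}{1-\gamma}\,\lambda^2\,\psi(X_t)\le c_*\,\psi(X_t).$$

Since $0<\hat\ell\le\eta(2-\eta)$, we have $c_*\le c_q<1$. This proves (5).

Finally, let $\delta=0$ and $\eta=1$. Then (4) gives $Z_{1/2}=M+E_0Q_0^\perp=MQ_0$, so $P_0^\perp MQ_0=0$. Almost surely $\theta>0$, and hence $a_0=0$. Lemma 2 now gives $e_t=0$ for all $t\ge1$. $\square$

#### A.3.2 Proof of Theorem 2

Write

$$f(Z)=\tfrac12\|\mathcal A(Z-M)\|_2^2,\qquad G(Z)=\mathcal H(Z-M),\qquad \ell=\eta-\tfrac12(1+\gamma)\eta^2>0 .$$

A *frame* is a triple $(P,Q,Z)$ in which $P,Q$ are orthogonal projectors of rank $d$ and $Z=PZQ$. The map $\mathcal T_{P,Q}(Y)=Y-P^\perp YQ^\perp$ is an orthogonal projection of rank $\nu=2nd-d^2$. A frame is *critical* if $\mathcal T_{P,Q}G(Z)=0$.

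Let $\mathcal M$ be the manifold of rank-$d$ matrices. A point $Z\in\mathcal M$ determines $P$ and $Q$, and $\mathcal T_{P,Q}G(Z)$ is then the gradient of $f|_{\mathcal M}$.

**Step 1: Descent.** Let $D_t^2=\|G(Z_t)Q_t\|_F^2+\|P_tG(Z_{t+1/2})\|_F^2$. By (3), both half-steps have length at most $\eta D_t$. We claim that

$$f(Z_{t+1})\le f(Z_t)-\ell D_t^2,\qquad\|\mathcal T_{P_t,Q_t}G(Z_{t+1/2})\|_F\le D_t. \tag{12}$$

For $Y=G(Z_t)Q_t$, which has rank at most $d$,

$$f(Z_t-\eta Y)=f(Z_t)-\eta\|Y\|_F^2+\tfrac12\eta^2\|\mathcal A(Y)\|_2^2\le f(Z_t)-\ell\|Y\|_F^2 .$$

The second half-step is treated in the same way, which proves the first inequality. This is the descent computation of [1].

On the subspace $\{S:S=SQ_t\}$, the map $S\mapsto\mathcal H(S)Q_t$ is self-adjoint with spectrum in $[0,1+\gamma]$. So $G(Z_{t+1/2})Q_t=Y-\eta\mathcal H(Y)Q_t$ has norm at most $\|Y\|_F$. The second inequality follows from $\|\mathcal T_{P,Q}S\|_F^2\le\|PS\|_F^2+\|SQ\|_F^2$.

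**Step 2: For almost every $\mathcal A$, each critical frame with $f(Z)>0$ has $Z\in\mathcal M$, and $Z$ is a nondegenerate critical point of $f|_{\mathcal M}$.**

We use the parametric form of Sard's theorem [19, Ch. 2, §3]: if $0$ is a regular value of a smooth map $\Phi(a,x)$ on an open subset of a product of Euclidean spaces, then $0$ is a regular value of $\Phi(a,\cdot)$ for almost every $a$.

The frames with $\operatorname{rank}Z=k$ form a manifold of dimension

$$2d(n-d)+k(2d-k)=\nu-(d-k)^2 .$$

Cover it by countably many charts on which the range of $\mathcal T_{P,Q}$ has a smooth orthonormal basis. Let $\Phi\in\mathbb R^\nu$ be the coordinate vector of $\mathcal T_{P,Q}G(Z)$, viewed as a function of $\mathcal A$ and the frame, on the open set where $f(Z)>0$.

With $E=Z-M$, we have $G(Z)=\sum_i\langle A_i,E\rangle A_i$, and some $\langle A_i,E\rangle$ is nonzero. The derivative of $G(Z)$ with respect to that $A_i$ is

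$$S\mapsto\langle A_i,E\rangle S+\langle S,E\rangle A_i .$$

This map is invertible: if its value is zero, pairing with $E$ gives $\langle S,E\rangle=0$, and then $S=0$. So $\Phi$ is a submersion, and for almost every $\mathcal A$ all zeros of $\Phi(\mathcal A,\cdot)$ are regular.

For $k<d$ the domain has dimension less than $\nu$, so there are no zeros. For $k=d$, regular zeros are nondegenerate critical points. In particular, they are isolated and therefore countable.

**Step 3: For almost every $\mathcal A$, all iterates and half-iterates of (2) have densities.**

For fixed full-rank $V$, the first half-step is affine in $U$. Its determinant is a rational function of $(\mathcal A,V)$ that equals one at $\mathcal A=0$. For almost every $\mathcal A$, it is therefore nonzero for almost every $V$. By Fubini's theorem, preimages of null sets under this half-step are null. The same holds for the second half-step, which proves the assertion.

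Hence almost surely all factors have full rank. The map $(U,V)\mapsto UV^\top$ is a submersion from the full-rank pairs onto $\mathcal M$. So each $Z_t$ almost surely avoids any given null subset of $\mathcal M$.

From now on, fix an operator that satisfies the hypotheses of the theorem and the conclusions of Steps 2 and 3.

**Step 4: Every critical point $Z_*\ne M$ of $f|_{\mathcal M}$ has a direction of negative curvature** (following [14]).

Write $G=G(Z_*)$ and $E=Z_*-M$. Let $\mu=\sigma_d(Z_*)$, with singular vectors $u,v$. Criticality means $G=P^\perp GQ^\perp$.

Suppose $\|G\|_2\le(1+\gamma)\mu$. Then $Z_*$ is a truncated singular value decomposition of $Z_*-G/(1+\gamma)$, hence a best approximation to it of rank at most $d$. Comparing with $M$ gives $\|E-G/(1+\gamma)\|_F\ge\|G/(1+\gamma)\|_F$. Together with the RIP, this yields

$$(1-\gamma)\|E\|_F^2\le\langle G,E\rangle\le\tfrac12(1+\gamma)\|E\|_F^2,$$

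which contradicts $\gamma<1/3$. Thus $\|G\|_2>(1+\gamma)\mu$.

Choose unit vectors $x\in\ker P$ and $y\in\ker Q$ with $x^\top Gy=-\|G\|_2$. The curve $Z(s)=Z_*+\mu[(u+sx)(v+sy)^\top-uv^\top]$ lies in $\mathcal M$, and

$$f(Z(s))\le f(Z_*)-s^2\mu\big(\|G\|_2-(1+\gamma)\mu\big)+O(|s|^3).$$

**Step 5: Almost surely, $Z_t$ converges to no such $Z_*$.**

Near $Z_*$ we have $Q_t=Z_t^\dagger Z_t$ and $P_t=Z_{t+1/2}Z_{t+1/2}^\dagger$. So one iteration is a smooth map $T$ from a neighborhood of $Z_*$ in $\mathcal M$ to $\mathcal M$, and it fixes $Z_*$. By nondegeneracy and (12), $\|Z_{t+1/2}-Z_*\|_F\le CD_t$ near $Z_*$. Hence $\|Z_t-Z_*\|_F\le(C+\eta)D_t$.

In a chart centered at $Z_*$, (12) therefore gives $f(T\xi)\le f(\xi)-2c|\xi|^2$ for some $c>0$. Let $h$ be the quadratic Taylor term of $f$ at $0$. Comparing second-order terms gives

$$h(T'(0)\xi)\le h(\xi)-2c|\xi|^2 .$$

As $\xi,\zeta\to0$ we have $T\xi-T\zeta=T'(0)(\xi-\zeta)+o(|\xi-\zeta|)$. So on a small closed ball $B$ about $0$,

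$$h(T\xi-T\zeta)\le h(\xi-\zeta)-c|\xi-\zeta|^2. \tag{13}$$

Suppose two orbits $\xi_t,\zeta_t$ stay in $B$ forever. Then $h(\xi_t-\zeta_t)$ is bounded, so (13) gives $\sum_t|\xi_t-\zeta_t|^2<\infty$. Thus $h(\xi_t-\zeta_t)$ decreases to zero, and $h(\xi_0-\zeta_0)\ge0$.

By Step 4, $h$ is negative in some direction. The closed set of points whose orbits stay in $B$ meets each line in that direction at most once. It is therefore null. If $Z_t\to Z_*$, then some $Z_t$ lies in this set, which has probability zero by Step 3. By Step 2, there are only countably many $Z_*$.

**Step 6: Almost surely, $f(Z_t)\to0$.**

By (12) and the RIP, $Z_t$ is bounded and $D_t\to0$. Suppose $f(Z_t)$ decreases to a positive limit. By (12), every cluster point of $(P_t,Q_t,Z_{t+1/2})$ is then a critical frame with $f>0$. By Step 2, the cluster points of $Z_t$ form a countable set of critical points in $\mathcal M\setminus\{M\}$.

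The cluster set of a bounded sequence whose steps tend to zero is connected, so this set is a single point. By Step 5, this has probability zero.

**Step 7: The convergence is Q-linear.**

Let $E=E_{t+1/2}$ and $G=G(Z_{t+1/2})$. Almost surely $E\to0$. Since $P_t^\perp M=-P_t^\perp E$, (6) gives $\|P_t^\perp EQ_t^\perp\|_F\le\|E\|_F^2/\sigma_r(M)$. By (12),

$$\tfrac23\|E\|_F^2\le\langle G,E\rangle=\langle\mathcal T_{P_t,Q_t}G,E\rangle+\langle G,P_t^\perp EQ_t^\perp\rangle\le D_t\|E\|_F+O(\|E\|_F^3).$$

For large $t$ it follows that $\|E\|_F\le2D_t$, so $e_t\le4D_t$ and $f(Z_t)\le16D_t^2$. Hence

$$f(Z_{t+1})\le(1-\ell/16)f(Z_t)\qquad\text{for all large }t .$$

At each of the finitely many earlier times with $f(Z_t)>0$, the decrease is strict. Otherwise $D_t=0$, the iteration is stationary from then on, and Step 6 fails. So $f(Z_{t+1})\le c'f(Z_t)$ for all $t\ge0$ and some $c'<1$. Choosing $\tau\in(0,1]$ small enough that $c_q\ge c'$ proves (5). $\square$
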